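# Strong duality for nonlinear minmax location problems with perturbed minimal time functions via a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the strong duality theorem of Grad and Wilfer for nonlinear minmax location problems with extended perturbed minimal time functions. One open convex set is separated from the origin, and the coefficients of the separating functional form an optimal dual solution. The data are convex, the dynamics sets are neighbourhoods of the origin, and the costs are finite, nonnegative and increasing on the nonnegative half-line. No completeness, closedness, compactness or semicontinuity is assumed. The dual value is shown to equal the value of the location problem in which the minimal time functions are replaced by their positive parts. This gives strong duality when these functions are nonnegative, a property that the original proof uses and that cannot be omitted. The accompanying optimality conditions follow, with one equality corrected to an inequality. The equality is false in general, and we recover it when the perturbations are indicator functions.

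**Keywords** Gauge function · Minimal time function · Minmax location problem · Conjugate duality · Separation theorem · Optimality conditions

## 1 Preliminaries

The subject of this paper is the main theoretical result of Grad and Wilfer [4]. It states that a nonlinear minmax location problem with extended perturbed minimal time functions has the same value as its conjugate dual, and that the dual has an optimal solution [4, Theorem 3.1]. Necessary and sufficient optimality conditions accompany it [4, Theorem 3.2]. Our aim is to obtain these results directly from the Hahn–Banach separation theorem.

Duality for composed functions was applied to location problems by Boţ and Wanka [1]. Wanka and Wilfer developed a theory of multi-composed problems [9] and applied it to minmax location with gauges [10]; see also the monograph [11]. The proof in [4] belongs to this theory. It obtains the lower semicontinuity of the minimal time functions from an exactness theorem for infimal convolutions, and takes the conjugate of a maximum from [10]. It then verifies a generalized interior point condition and invokes the duality theorem of [9]. The optimality conditions require a further theorem of [9] and exactness once more.

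Related problems can also be treated by chain rules, such as those of Burke, Hoheisel and Nguyen [2] in finite dimensions. Hieu and Cuong [5] recently derived optimality conditions for unconstrained problems with classical minimal time functions and bounded dynamics by combining a chain rule with subdifferential formulae.

Both routes pass through the layers of the objective function one at a time, with a calculus rule or a qualification condition for each. We treat all layers in one step. The variables of the infimal convolutions are kept as unknowns, and the problem is encoded in one set that is visibly open and convex. As a result, no regularity property of the minimal time functions has to be established, not even their convexity or finiteness.

Separating a set of perturbations from the origin is the classical way to produce Lagrange multipliers; see [3] and [6, Chapter 8]. The idea of replacing successive duality theorems by one application of the Hahn–Banach theorem is also central to the work of Simons [8]. Reading optimality conditions off a vanishing duality gap is standard and is done in [4] as well. Our contribution is the choice of a set whose separation yields the explicit dual of [4] at once.

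Two points in [4] need correction. First, its argument uses the nonnegativity of the minimal time functions, which does not follow from the listed hypotheses. Without it, strong duality can fail. We determine the dual value regardless of sign, and so obtain [4, Theorem 3.1] in every case in which it is true. Second, one equality among the necessary optimality conditions is false in general. We prove the corrected condition and give sufficient conditions for the equality. Counterexamples for both points are in Sect. 4.

Let $X$ be a real topological vector space with topological dual $X^*$. The *indicator function* $\delta_A$ of $A\subseteq X$ is $0$ on $A$ and $+\infty$ elsewhere, and the *support function* of $A$ is $\sigma_A(w^*)=\sup_{x\in A}\langle w^*,x\rangle$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}f=\{f<+\infty\}$ is nonempty. Its *conjugate* is $f^*(w^*)=\sup_{x}\{\langle w^*,x\rangle-f(x)\}$. We write $v(P)$ for the optimal value of a problem $(P)$, and "increasing" is meant in the weak sense.

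If $C\subseteq X$ is convex and $0\in\operatorname{int}C$, its *gauge* $\gamma_C(x)=\inf\{s>0:x\in sC\}$ is finite, nonnegative and sublinear [7, Theorem 1.35]. It is continuous, because it is sublinear and $\gamma_C\le\varepsilon$ on $\varepsilon C$ for every $\varepsilon>0$. Since $x\in sC$ implies $\langle w^*,x\rangle\le s\,\sigma_C(w^*)$, we also have

$$
\langle w^*,x\rangle\le\sigma_C(w^*)\,\gamma_C(x)\qquad\text{whenever }\sigma_C(w^*)<+\infty. \tag{1}
$$

The function $\sigma_C$ is the dual gauge, denoted by $\gamma_{C^0}$ in [4].

The only further result that we use is the following case of [7, Theorem 3.4(a)].

**Theorem 1.1** (Separation) *If $K$ is a nonempty open convex subset of a real topological vector space and $0\notin K$, then some continuous linear functional is strictly positive on $K$.*

## 2 Nonlinear minmax location problems

### 2.1 The primal and the dual problem

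The following assumptions hold throughout, for $i=1,\dots,n$.

- The sets $S,\Omega_i\subseteq X$ are nonempty and convex, and $C_i\subseteq X$ is convex with $0\in\operatorname{int}C_i$.
- The function $f_i:X\to\mathbb R\cup\{+\infty\}$ is proper and convex.
- The function $h_i$ is finite, nonnegative, convex and increasing on $\mathbb R_+$, and equals $+\infty$ on $[-\infty,0)$.
- The set-up cost $a_i$ is a nonnegative real number.

In [4] it is assumed in addition that $n\ge2$, that $X$ is a Banach space, that $S$ and $C_i$ are closed, that $\Omega_i$ is compact, and that $f_i$ and $h_i$ are lower semicontinuous.

Write $\gamma_i=\gamma_{C_i}$. The *extended perturbed minimal time functions* are

$$
\mathcal T_i(x)=\inf_{y\in\operatorname{dom}f_i,\ q\in\Omega_i}\{\gamma_i(x-y-q)+f_i(y)\}\in[-\infty,+\infty),
$$

and the location problem is

$$
(P)\qquad \inf_{x\in S}\Phi(x),\qquad \Phi(x)=\max_{1\le i\le n}\{h_i(\mathcal T_i(x))+a_i\}.
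$$

With $\mathcal T_i^+=\max\{\mathcal T_i,0\}$, we also consider

$$
(P_+)\qquad \inf_{x\in S}\Phi_+(x),\qquad \Phi_+(x)=\max_{1\le i\le n}\{h_i(\mathcal T_i^+(x))+a_i\}.
$$

Note that $0\le\Phi_+<+\infty$, so $v(P_+)$ is a real number. If all $\mathcal T_i(x)$ are nonnegative, then $\Phi(x)=\Phi_+(x)$. Otherwise $\Phi(x)=+\infty$.

**Remark 2.1** The problems $(P)$ and $(P_+)$ coincide when all $\mathcal T_i$ are nonnegative on $S$, for example when all $f_i\ge0$. This is the setting in which [4] actually works. In [4, Sect. 3.1] the map $F$ with components $\mathcal T_i$ is asserted to satisfy $F(\operatorname{dom}F)+\mathbb R^n_+=\mathbb R^n_+$, which forces $\mathcal T_i\ge0$ on $X$.

To a triple $(\lambda,z^*,w^*)\in\mathbb R^n_+\times\mathbb R^n_+\times(X^*)^n$ we attach the index sets $I=\{i:z_i^*>0\}$ and $R=\{r:\lambda_r>0\}$. The triple is *dual feasible* if

$$
\sum_{r\in R}\lambda_r\le1,\qquad I\subseteq R,\qquad \sigma_{C_i}(w_i^*)\le z_i^*\ \ (i\in I),\qquad w_i^*=0\ \ (i\notin I).
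$$

The dual problem $(D)$ is to maximize, over all dual feasible triples,

$$
\begin{aligned}
d(\lambda,z^*,w^*)={}&-\sigma_S\Big(-\sum_{i\in I}w_i^*\Big)-\sum_{r\in R}\lambda_r\Big[h_r^*\Big(\frac{z_r^*}{\lambda_r}\Big)-a_r\Big]\\
&-\sum_{i\in I}\Big[z_i^*f_i^*\Big(\frac{w_i^*}{z_i^*}\Big)+\sigma_{\Omega_i}(w_i^*)\Big].
\end{aligned}
$$

This is the problem in [4, formula (7)], where the components $w_i^*$ with $i\notin I$ are left out. None of the conjugates or support functions takes the value $-\infty$, so $d$ is well defined in $[-\infty,+\infty)$.

### 2.2 Weak duality

For a given triple we abbreviate

$$
H=\sum_{r\in R}\lambda_r\Big[h_r^*\Big(\frac{z_r^*}{\lambda_r}\Big)-a_r\Big],\qquad
\ell_i(x)=\langle w_i^*,x\rangle-z_i^*f_i^*\Big(\frac{w_i^*}{z_i^*}\Big)-\sigma_{\Omega_i}(w_i^*)\quad(i\in I).
$$

**Lemma 2.1** *Let $x\in S$ and $\tau_i=\mathcal T_i^+(x)$. Every dual feasible triple satisfies*

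$$
d(\lambda,z^*,w^*)\le\sum_{i\in I}\ell_i(x)-H\le\sum_{i\in I}z_i^*\tau_i-H\le\sum_{r\in R}\lambda_r[h_r(\tau_r)+a_r]\le\Phi_+(x). \tag{2}
$$

*In particular, $v(D)\le v(P_+)\le v(P)$.*

*Proof* The first inequality holds because $x\in S$. For the second, let $i\in I$, $y\in\operatorname{dom}f_i$ and $q\in\Omega_i$. Writing $x=(x-y-q)+y+q$ and using (1) and the definitions of $f_i^*$ and $\sigma_{\Omega_i}$, we get

$$
\ell_i(x)\le\sigma_{C_i}(w_i^*)\,\gamma_i(x-y-q)+z_i^*f_i(y). \tag{3}
$$

As $\sigma_{C_i}(w_i^*)\le z_i^*$, the infimum over $y$ and $q$ gives $\ell_i(x)\le z_i^*\mathcal T_i(x)\le z_i^*\tau_i$. Since $I\subseteq R$, the third inequality follows by summing $z_r^*\tau_r-\lambda_rh_r^*(z_r^*/\lambda_r)\le\lambda_rh_r(\tau_r)$ over $r\in R$. The last one holds because $\sum_r\lambda_r\le1$ and $\Phi_+(x)\ge0$. □

## 3 Duality results

### 3.1 Strong duality

**Theorem 3.1** (Strong duality) *Under the assumptions of Sect. 2.1, $v(D)=v(P_+)$, and $(D)$ has an optimal solution with $\sum_r\lambda_r=1$. In particular, if all $\mathcal T_i$ are nonnegative on $S$, then $v(P)=v(D)$.*

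*Proof* Put $v=v(P_+)$ and $M=S\times\mathbb R^n_+\times\prod_i\operatorname{dom}f_i\times\prod_i\Omega_i$. Let $K$ be the set of all $(\alpha,\beta,u)\in\mathbb R^n\times\mathbb R^n\times X^n$ for which some $(x,t,y,q)\in M$ satisfies

$$
\alpha_i>h_i(t_i)+a_i-v,\qquad \beta_i>\gamma_i(x+u_i-y_i-q_i)+f_i(y_i)-t_i\qquad(i=1,\dots,n). \tag{4}
$$

The right-hand sides are jointly convex in $(x,t,y,q,u)$, so $K$ is convex. For each fixed point of $M$ they are continuous in $u$, so $K$ is a union of open sets. Choosing first $t$ and then $\alpha$ large shows that $K$ contains a point $(\alpha^0,0,0)$. Finally, $0\notin K$, since otherwise (4) would give $\mathcal T_i^+(x)\le t_i$ and $h_i(t_i)+a_i<v$ for all $i$, hence $\Phi_+(x)<v$.

By Theorem 1.1 there is $(\lambda,z^*,w^*)\in\mathbb R^n\times\mathbb R^n\times(X^*)^n$ with

$$
\sum_{i=1}^n\big(\lambda_i\alpha_i+z_i^*\beta_i-\langle w_i^*,u_i\rangle\big)>0\qquad\text{for all }(\alpha,\beta,u)\in K. \tag{5}
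$$

Increasing $\alpha_i$ or $\beta_i$ does not lead out of $K$, so $\lambda,z^*\in\mathbb R^n_+$. The point $(\alpha^0,0,0)$ shows that $\lambda\ne0$, and we rescale the triple so that $\sum_i\lambda_i=1$.

Take any $(x,t,y,q)\in M$ and $e\in X^n$. In (5), put $u_i=e_i+y_i+q_i-x$ and let $\alpha_i$ and $\beta_i$ decrease to their bounds in (4). This gives

$$
\begin{aligned}
v\le\sum_{i=1}^n\Big\{&\langle w_i^*,x\rangle+\big[\lambda_ih_i(t_i)-z_i^*t_i+\lambda_ia_i\big]+\big[z_i^*f_i(y_i)-\langle w_i^*,y_i\rangle\big]\\
&-\langle w_i^*,q_i\rangle+\big[z_i^*\gamma_i(e_i)-\langle w_i^*,e_i\rangle\big]\Big\}.
\end{aligned} \tag{6}
$$

The variables $x,t_i,y_i,q_i,e_i$ range independently, so each bracket is bounded below. The last bracket is positively homogeneous in $e_i$ and is therefore nonnegative, that is, $w_i^*\le z_i^*\gamma_i$ on $X$. Hence $\sigma_{C_i}(w_i^*)\le z_i^*$, and $w_i^*=0$ if $z_i^*=0$. If $\lambda_i=0$, the first bracket is $-z_i^*t_i$, which forces $z_i^*=0$. Thus the triple is dual feasible.

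Now set $e=0$ in (6) and take the infimum over $M$. By the definitions of conjugates and support functions, the right-hand side becomes $d(\lambda,z^*,w^*)$. So $v\le d(\lambda,z^*,w^*)\le v(D)$, and $v(D)\le v$ by Lemma 2.1. The last assertion follows from Remark 2.1. □

**Remark 3.1** For arbitrary signs of the $\mathcal T_i$, the theorem shows that $v(P)=v(D)$ holds exactly when $v(P)=v(P_+)$. Dual attainment holds in every case, whether or not the primal problem has a solution.

**Remark 3.2** Some form of the Hahn–Banach theorem is inherent in the statement. Take $n=1$, $S=\{x_0\}$, $\Omega_1=\{0\}$, $f_1=\delta_{\{0\}}$, $a_1=0$ and $h_1(t)=t$ on $\mathbb R_+$. Theorem 3.1 then provides $w^*\in X^*$ with $w^*\le\gamma_1$ and $\langle w^*,x_0\rangle=\gamma_1(x_0)$.

### 3.2 Optimality conditions

For $\bar x\in S$ and a triple $(\lambda,z^*,w^*)\in\mathbb R^n_+\times\mathbb R^n_+\times(X^*)^n$ with $I\subseteq R$ and $w_i^*=0$ for $i\notin I$, consider the following conditions, numbered as in [4, Theorem 3.2].

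(i) $\Phi(\bar x)=\sum_{i\in I}z_i^*\mathcal T_i(\bar x)-H=\sum_{r\in R}\lambda_r[h_r(\mathcal T_r(\bar x))+a_r]$.

(ii) $\lambda_rh_r^*(z_r^*/\lambda_r)+\lambda_rh_r(\mathcal T_r(\bar x))=z_r^*\mathcal T_r(\bar x)$ for all $r\in R$.

(iii) $z_i^*\mathcal T_i(\bar x)+z_i^*f_i^*(w_i^*/z_i^*)+\sigma_{\Omega_i}(w_i^*)=\langle w_i^*,\bar x\rangle$ for all $i\in I$.

(iv) $\sum_{i\in I}\langle w_i^*,\bar x\rangle=-\sigma_S\big(-\sum_{i\in I}w_i^*\big)$.

(v) $\Phi(\bar x)=h_r(\mathcal T_r(\bar x))+a_r$ for all $r\in R$.

(vi) $\sum_{r\in R}\lambda_r=1$.

(vii) $\sigma_{C_i}(w_i^*)\le z_i^*$ for all $i\in I$.

In place of (vii), [4] states the stronger condition

(vii′) $\sigma_{C_i}(w_i^*)=z_i^*$ and $w_i^*\ne0$ for all $i\in I$.

**Theorem 3.2** (Optimality conditions)

*(a) Suppose that all $\mathcal T_i$ are nonnegative on $S$ or, more generally, that $v(P)=v(P_+)$. If $\bar x$ solves $(P)$, then (i)–(vii) hold for every optimal solution of $(D)$ with $\sum_r\lambda_r=1$, and such a solution exists.*

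*(b) If $\bar x\in S$ and a triple as above satisfy (i)–(vii), then $\bar x$ solves $(P)$, the triple solves $(D)$, and $v(P)=v(D)$.*

*Proof* (a) Theorem 3.1 provides such a solution, and each of them satisfies (vi), (vii) and $d(\lambda,z^*,w^*)=\Phi(\bar x)<+\infty$. Hence $\mathcal T_i(\bar x)\ge0$ for all $i$, and all members of (2) are finite and equal at $x=\bar x$. Equality of the last three members is (i). Each step of (2) is a sum of inequalities, and each of these must now be an equality. The four steps give (iv), (iii), (ii) and (v), in this order.

(b) By (vi) and (vii), the triple is dual feasible. The middle member of (i) is less than $+\infty$, so $\Phi(\bar x)$ is finite and all $\mathcal T_i(\bar x)$ are real. Conditions (iv), (iii) and (i) give $d(\lambda,z^*,w^*)=\Phi(\bar x)$. By Lemma 2.1,

$$
\Phi(\bar x)=d(\lambda,z^*,w^*)\le v(D)\le v(P)\le\Phi(\bar x). \qquad\square
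$$

Since (vii′) implies (vii), part (b) contains [4, Theorem 3.2(b)].

### 3.3 Special cases

The derivation of (vii′) in [4] cancels a factor $\gamma_i(\bar x-y-q)$, where $(y,q)$ attains $\mathcal T_i(\bar x)$. This factor may be zero. The next statement covers the case in which it is not, and does not require attainment.

**Proposition 3.1** *Let (i)–(vii) hold and let $i\in I$. Suppose that the infimum defining $\mathcal T_i(\bar x)$ has a minimizing sequence $(y_k,q_k)$ with $\inf_k\gamma_i(\bar x-y_k-q_k)>0$. Then $\sigma_{C_i}(w_i^*)=z_i^*$, and consequently $w_i^*\neq0$.*

*Proof* Put $s_k=\gamma_i(\bar x-y_k-q_k)$. Condition (iii) says that $\ell_i(\bar x)=z_i^*\mathcal T_i(\bar x)$, so (vii) and (3) yield

$$
0\le\big(z_i^*-\sigma_{C_i}(w_i^*)\big)s_k\le z_i^*\big(s_k+f_i(y_k)-\mathcal T_i(\bar x)\big).
$$

The right-hand side tends to $0$, while $\inf_ks_k>0$. □

In particular, the optimality conditions of [4] hold unchanged for indicator perturbations, which include the classical minimal time functions.

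**Corollary 3.1** *If every $f_i$ is the indicator function of a nonempty convex set and $\bar x$ solves $(P)$, then some optimal solution of $(D)$ satisfies (i)–(vi) and (vii′).*

*Proof* All $\mathcal T_i$ are nonnegative, so Theorem 3.2(a) applies. Suppose first that $\Phi(\bar x)=h_j(0)+a_j$ for some $j$. Let $\lambda$ be the $j$-th unit vector, $z^*=0$ and $w^*=0$. Then $d(\lambda,z^*,w^*)=a_j-h_j^*(0)=a_j+h_j(0)$, so this triple is optimal. It satisfies (vii′) because $I=\emptyset$.

Otherwise, take any dual solution from Theorem 3.2(a). For $i\in I$, condition (v) gives $\mathcal T_i(\bar x)>0$. Since $f_i$ vanishes on its domain, $\gamma_i(\bar x-y-q)\ge\mathcal T_i(\bar x)$ for all $y\in\operatorname{dom}f_i$ and $q\in\Omega_i$. Proposition 3.1 now applies. □

## 4 Examples

In both examples $X=S=\mathbb R$, $n=2$, $C_i=[-1,1]$, $a_i=0$ and $h_i(t)=t$ on $\mathbb R_+$. All hypotheses listed in [4, Sect. 3.1] are satisfied.

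**Example 4.1** (The sign condition cannot be omitted) Let $\Omega_1=\Omega_2=\{0\}$, $f_1=\delta_{\{0\}}$ and $f_2=\delta_{\{0\}}-1$. Then $\mathcal T_1(x)=|x|$ and $\mathcal T_2(x)=|x|-1$. Thus $\Phi(x)=|x|$ for $|x|\ge1$ and $\Phi(x)=+\infty$ otherwise, whereas $\Phi_+(x)=|x|$ everywhere. It follows that $v(P)=1$, while $v(D)=v(P_+)=0$.

**Example 4.2** (Condition (vii′) can fail for every dual solution) Let $\Omega_1=\{-1\}$, $\Omega_2=\{1\}$ and $f_1=f_2=\frac12|\cdot|$. Then $\mathcal T_1(x)=\frac12|x+1|$ and $\mathcal T_2(x)=\frac12|x-1|$. Hence $\bar x=0$ solves $(P)$ and $v(P)=v(D)=\frac12$.

Every dual feasible triple with $I=\emptyset$ has value $0$, so every optimal one has $I\ne\emptyset$. Since $f_i^*=\delta_{[-1/2,1/2]}$, finiteness of the dual value requires

$$
\sigma_{C_i}(w_i^*)=|w_i^*|\le\tfrac12z_i^*<z_i^*\qquad(i\in I).
$$

No optimal dual solution therefore satisfies (vii′). One optimal solution is $\lambda=z^*=(\frac12,\frac12)$, $w^*=(\frac14,-\frac14)$.

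## 5 Conclusions

For convex data as in Sect. 2.1 and nonnegative minimal time functions, the strong duality theorem of Grad and Wilfer follows from one separation, in any real topological vector space. The dual constraints express that the terms of (6) are bounded below, and the dual objective is the infimum of their sum. Without the sign condition, the same argument identifies the dual value as that of $(P_+)$. The optimality conditions are the cases of equality in the weak duality chain (2). The last of them is an inequality in general, and can be taken as an equality for indicator perturbations.
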